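\documentclass[twocolumn,aps,prb]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newcommand{\mset}[1]{\{\!\{#1\}\!\}}

\begin{document}

\title{Two mirrors suffice: a short proof of the incompleteness\\
of distance-based graph neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Graph neural networks for molecules and materials often see a structure only
through its interatomic distances. Pozdnyakov and Ceriotti showed that such
networks are incomplete in three dimensions, whatever the cutoff, for finite
point clouds as well as for those that repeat along one, two or three
directions. We give a short proof that handles all four cases at once,
including continuous families with arbitrarily many atoms. Three
centrosymmetric sets are placed in the three coordinate planes, and one of
them is reflected. The union of any two sets is then either unchanged or
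replaced by its mirror image. This alone implies that the Weisfeiler-Lehman
test fails, and no distance has to be computed. A count of triangles shows
that the two structures are never congruent, and that angles tell them apart.
The same two mirrors account for the degeneracy of the original examples.
\end{abstract}

\maketitle

\section{Introduction}

A molecule or a crystal can be regarded as a cloud of labelled points, whose
properties do not depend on how it is placed in space or on how its points are
numbered. Distance-based graph neural networks (dGNNs) build in these
symmetries by letting atoms exchange messages that depend on the geometry only
through pair distances.\cite{gilmer,schnet} Their resolving power is bounded
by that of the first-order Weisfeiler-Lehman (WL) test,\cite{wl,xu} applied to
a graph whose edges carry the distances.

Pozdnyakov and Ceriotti\cite{pc} proved that this test is incomplete:
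\emph{there are non-congruent point clouds in $\mathbb R^3$ that it cannot
distinguish, for any cutoff and any number of iterations. They can be finite,
or periodic in one, two or three directions, and they form continuous families
with arbitrarily many points.} Their proof has three stages. It compares the
distance matrices of two periodic chains with six points per cell, wraps the
chains around an axis to obtain finite clouds, and examines the displacement
vectors component by component to allow further periodic directions.

Later work showed that such failures have measure zero,\cite{hordan,li25} and
that they can be avoided by higher-order or equivariant
schemes.\cite{hordan,dellerose,dym} It also produced finite examples that are
easier to check. Li \emph{et al.}\cite{li23} selected vertices of regular
polyhedra and combined them into families. Delle Rose
\emph{et al.}\cite{dellerose} gave a pair in which only one cloud is planar.
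In a study of metric invariants, Kodama and O'Hara\cite{kodama} found a
triangular antiprism in which every vertex has the same list of distances as a
vertex of the regular hexagon. These examples concern finite clouds. For the
full statement we know of no proof other than the original one.

Here we replace the three stages by one observation. In a sufficiently
symmetric structure, the WL test looks at only two orbits of points at a time.
It is therefore enough to find two structures, each made of three parts, that
become congruent when any one part is removed. Two perpendicular mirrors
provide them, and do so in the same way with or without periodicity.

\section{Weisfeiler-Lehman test for symmetric structures}
\label{sec:wl}

By a structure we mean a labelled point set $A\subset\mathbb R^3$ obtained by
repeating finitely many points along a lattice $\Lambda$ of rank
$d\in\{0,1,2,3\}$. Counting \emph{per cell} means counting modulo $\Lambda$.
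For a finite cloud $\Lambda=\{0\}$, and this is ordinary counting. Starting
from the labels $h_i^{0}$, a dGNN computes
\begin{equation}
h_i^{t+1}=F_t\bigl(h_i^{t},\mset{(h_j^{t},r_{ij})}_{j\in A}\bigr),
\label{eq:wl}
\end{equation}
where $r_{ij}$ is the Euclidean distance and the multiset runs over all
points, periodic replicas included. The output is a function of the multiset
of the $h_i^t$ in one cell. The WL test on the fully-connected graph
corresponds to injective $F_t$. A cutoff, or a restriction to the $k$ nearest
neighbors (ties included), corresponds to an $F_t$ that ignores part of its
argument. We call two structures with the same lattice \emph{degenerate} if
they give the same multiset of $h_i^t$ per cell, for every $t$ and every choice
of the functions $F_t$. This covers all cutoffs at once.

We use the following criterion, a version of the standard fact that the orbits
of a symmetry group form an equitable partition.\cite{godsil}

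\emph{Let $G$ be a group of isometries. Suppose that $A^+$ and $A^-$ are
disjoint unions of $G$-orbits $O_1^\pm,\dots,O_n^\pm$, where the partners
$O_a^+$ and $O_a^-$ carry a single common label and have equally many points
per cell. If for all $a,b$ some isometry maps $O_a^+$ onto $O_a^-$ and $O_b^+$
onto $O_b^-$, then $A^+$ and $A^-$ are degenerate.}

To prove it, let $D_{ab}$ be the multiset of distances from a point of $O_a^+$
to the points of $O_b^+$. It does not depend on the point, because $G$ is
transitive on $O_a^+$ and preserves $O_b^+$. By hypothesis, it is also the
multiset of distances from any point of $O_a^-$ to the points of $O_b^-$.
Suppose that, for each $a$, $h^t$ takes a single value $\eta_a$ on both $O_a^+$
and $O_a^-$, as it does for $t=0$. Then at every point of either orbit
Eq.~\eqref{eq:wl} gives
\[
h^{t+1}=F_t\bigl(\eta_a,\mset{(\eta_b,r):1\le b\le n,\ r\in D_{ab}}\bigr),
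\]
which again depends only on $a$. The criterion follows by induction.

\section{A counterexample from two mirrors}
\label{sec:mirrors}

Choose periods $p_x,p_y,p_z\in(0,\infty]$ and let
$\Lambda=p_x\mathbb Z\times p_y\mathbb Z\times p_z\mathbb Z$. An infinite
period denotes an open direction, with $\infty\mathbb Z=\{0\}$. Choose
$n\ge3$ distinct points, the \emph{seeds}, each of one of the forms
\begin{equation}
\begin{aligned}
v&=(v_x,\,v_y,\,0),\\
w&=(0,\,w_y,\,w_z),\\
c&=(c_x,\,0,\,c_z).
\end{aligned}
\label{eq:seeds}
\end{equation}
Each form must occur, and each free coordinate must lie strictly between zero
and half the corresponding period. The labels of the seeds are arbitrary, and
may all be equal.

Let $G$ be the group of the maps $\mathbf r\mapsto\pm\mathbf r+\lambda$ with
$\lambda\in\Lambda$, so that the orbit of a point $s$ is
$[s]=\{s,-s\}+\Lambda$. Give each orbit the label of its seed, and let $V$,
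$W$ and $C^+$ be the unions of the orbits of the three types of seed. Write
$\sigma_x$ and $\sigma_z$ for the mirrors that reverse $x$ and $z$, and set
\begin{equation}
C^-=\sigma_zC^+,\qquad A^\pm=V\cup W\cup C^\pm .
\label{eq:pair}
\end{equation}
In each structure the orbits are disjoint and have two points per cell. Indeed,
the $2n$ points $\pm s$ are distinct and lie strictly inside the cell centered
on the origin, both before and after the reflection.

\emph{For every such choice of periods, seeds and labels, $A^+$ and $A^-$ are
degenerate, and they are not congruent, even if the labels are ignored.}

We prove the degeneracy here, and the second assertion in
Section~\ref{sec:triangles}. Both mirrors are linear and preserve $\Lambda$, so
that $\sigma[s]=[\sigma s]$. Since $\sigma_zv=v$, $\sigma_xw=w$ and
$\sigma_xc=-\sigma_zc$, we have
\begin{equation}
\sigma_z[v]=[v],\quad \sigma_x[w]=[w],\quad \sigma_x[c]=\sigma_z[c].
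\label{eq:key}
\end{equation}
Take $[v]$, $[w]$ and $\sigma_z[c]$ as the partners in $A^-$ of $[v]$, $[w]$
and $[c]$. By Eq.~\eqref{eq:key}, each of the isometries
\begin{equation}
\begin{array}{rccl}
\mathrm{id}: & V\cup W   &\longrightarrow& V\cup W,\\
\sigma_z:    & V\cup C^+ &\longrightarrow& V\cup C^-,\\
\sigma_x:    & W\cup C^+ &\longrightarrow& W\cup C^-
\end{array}
\label{eq:maps}
\end{equation}
sends every orbit in its domain onto its partner. Any two orbits of $A^+$ lie
together in one of these three domains, and so the criterion of
Section~\ref{sec:wl} shows that the structures are degenerate.

With $d$ finite periods the family has $2n+d$ free parameters. For a chain
with six points per cell this gives seven, and every further pair of points
adds two, as in Ref.~\onlinecite{pc}.

The smallest members are easy to picture. With no periodicity and the seeds
\begin{equation}
v=(1,1,0),\quad w=(0,1,1),\quad c=(1,0,1),
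\label{eq:hexagon}
\end{equation}
$A^+$ consists of two staggered equilateral triangles, while $A^-$ is a planar
regular hexagon, because $\sigma_zc=v-w$. Up to scale, this is the pair of
Kodama and O'Hara.\cite{kodama} The seeds $(1,\phi,0)$, $(0,1,\phi)$,
$(\phi,0,1)$, with $\phi$ the golden ratio, give the icosahedral pair of Li
\emph{et al.}\cite{li23} More generally, our finite six-point clouds are those
of Ref.~\onlinecite{pc} wrapped with a single repeat unit
(Appendix~\ref{app:original}), and that work also uses the invariance of a
rectangular lattice under sign changes. What we add is the argument by mirrors,
the observation that these clusters can simply be placed on a lattice, and the
proof of non-congruence that follows.

\section{Beyond pair distances}
\label{sec:triangles}

To separate $A^+$ from $A^-$ one has to look at all three parts together. Call
any set of three points a triangle, and call it \emph{mixed} if it has a vertex
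in each part. Let $L$ be the smallest perimeter of a triangle formed by three
seeds $v,w,c$, one of each type, and let $N^\pm$ be the number of triangles per
cell of $A^\pm$ with perimeter at most $L$. We show that
\begin{equation}
N^+>N^-.
\label{eq:count}
\end{equation}

Triangles that are not mixed contribute equally to both sides, because the
maps~\eqref{eq:maps} match them bijectively. We use the identity for those with
no $C$ vertex, $\sigma_z$ for those with a $C$ vertex and no $W$ vertex, and
$\sigma_x$ for the rest. Since $A^+$ has a mixed triangle of perimeter $L$, it
remains to see that every mixed triangle of $A^-$ has a larger perimeter.

Up to a lattice vector each, the vertices of such a triangle are
\[
\alpha(v_x,v_y,0),\quad \beta(0,w_y,w_z),\quad \gamma(c_x,0,-c_z)
\]
for some seeds $v,w,c$ and signs $\alpha,\beta,\gamma$. For
$0\le a,b<p/2$ and $m\in p\mathbb Z$,
\begin{align*}
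|a-b+m|&\ge|a-b|,\\
|a+b+m|&\ge\min(a+b,\,p-a-b)\ge|a-b|,
\end{align*}
and the last inequality is strict if $a,b>0$. Applied to each coordinate, this
shows that no side is shorter than the corresponding side of the triangle
$v,w,c$. Equality for all three sides would require $\alpha=\beta$ (from $y$),
$\beta=-\gamma$ (from $z$) and $\gamma=\alpha$ (from $x$), which is impossible.
This proves Eq.~\eqref{eq:count}.

For finite clouds, non-congruence is now immediate. For periodic ones, the
number of triangles of perimeter at most $L$ in a ball of radius $R$ is
asymptotic to $N^\pm\,\#\{\lambda\in\Lambda:|\lambda|\le R\}$ as $R\to\infty$,
wherever the ball is centered. Congruent structures would thus have $N^+=N^-$.
The proof of the theorem is complete.

The same count shows that angles lift the degeneracy. Consider the multiset of
the triples $(r_{ij},r_{ik},\mathbf r_{ij}\cdot\mathbf r_{ik})$ around an atom
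$i$, which underlies three-body descriptors such as SOAP.\cite{soap} For any
cutoff larger than $L/2$, it determines the number of triangles of perimeter at
most $L$ that contain $i$. These numbers add up to $3N^\pm$ over a cell, so the
two structures have different collections of three-body environments.

\section{Consequences for chemical ML}

The family~\eqref{eq:pair} contains a familiar molecule in its undistorted
geometry. Multiply the three vectors~\eqref{eq:hexagon} by
$r_{\rm CC}/\sqrt2$ to obtain three carbon seeds, and by
$(r_{\rm CC}+r_{\rm CH})/\sqrt2$ to obtain three hydrogen seeds. Then $A^-$ is
planar, hexagonal benzene with bond lengths $r_{\rm CC}$ and $r_{\rm CH}$. Its
partner $A^+$ consists of two staggered $\mathrm{C_3H_3}$ rings, whose carbon
planes are $\sqrt{8/3}\,r_{\rm CC}\approx2.3$~\AA{} apart. Every dGNN, however
it is trained, assigns the same energy to both. Taking some of the periods
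finite gives chains, sheets and crystals of parallel benzene molecules, each
with a degenerate partner.

The water tetramers, ethene molecules and carbon crystals of
Ref.~\onlinecite{pc} come from the construction given there.
Appendix~\ref{app:original} shows that this construction also satisfies
Eq.~\eqref{eq:key}, so our argument proves their degeneracy as well. The
energies and learning curves reported in that work are numerical results, which
we have not recomputed.

\section{Conclusions}

The incompleteness of dGNNs in three dimensions follows from the three
identities~\eqref{eq:key}. They hold regardless of the number of atoms, their
labels and the boundary conditions, which is why the proof needs no distance
matrices, no wrapping map and no matching of periodic replicas. What the
network misses is a sign around the cycle $V,W,C$, which can be removed from
any two parts but not from all three. This is the mechanism behind the textbook
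failure of the WL test on a six-cycle and two triangles, and behind the twisted
graphs of Cai, F\"urer and Immerman.\cite{cfi} Three perpendicular planes
realize it with Euclidean distances on every edge.

\appendix

\section{Extension of the argument to the original structures}
\label{app:original}

This appendix is not needed for the theorem. The periodic structures of
Ref.~\onlinecite{pc} are the unions of the orbits of seeds
\begin{gather*}
v=(v_x,v_y,0),\qquad w=(p/2,w_y,w_z),\\
c=(p/4,c_y,c_z),
\end{gather*}
with $c$ replaced by $\sigma_zc$ in $A^-$. There may be any number of seeds
$v$ and $w$. The group $G$ is generated by the glide reflection
$g(x,y,z)=(x+p/2,y,-z)$ and, optionally, by translations along $y$ and $z$.
Conjugation by either mirror sends each generator to itself or to its inverse,
so again $\sigma[s]=[\sigma s]$. Moreover,
\begin{equation}
\sigma_zv=v,\quad \sigma_xw=g^{-2}w,\quad \sigma_xc=g^{-1}\sigma_zc .
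\label{eq:glide}
\end{equation}
This gives Eq.~\eqref{eq:key}. Partner orbits have equally many points per
cell, because $\sigma_z$ preserves the lattice, and the degeneracy follows from
Eq.~\eqref{eq:maps} as before.

The finite structures of Ref.~\onlinecite{pc} are the images of the chains
under the map to cylindrical coordinates
$(r,\theta,z)=(Pp/2\pi+y,\,2\pi x/Pp,\,z)$, where $P$ is the number of repeat
units. This map turns $g$ into a rotation by $\pi/P$ followed by $\sigma_z$,
turns $\sigma_x$ into the mirror $\theta\mapsto-\theta$, and commutes with
$\sigma_z$. All three are still isometries, and they obey the same conjugation
rules and the same relations~\eqref{eq:glide}, so the proof is unchanged. For
$P=1$ the glide becomes the inversion and the seeds fall in three perpendicular
planes, as in Eq.~\eqref{eq:seeds}.

\end{document}
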